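# Identification of Nonlinear Acyclic Networks in Continuous Time from a Single Sample per Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the output trajectories is needed to identify a continuous-time acyclic network whose edge functions are analytic and vanish at zero. The complete trajectories of the sinks are known to suffice for trees and for directed acyclic graphs (DAGs) without linear edges. We show that, in both cases, one sample of each sink per experiment is enough. The sampling time is arbitrary and common to all experiments, which range over an open set of either initial conditions or constant excitations of all the nodes. No genericity is assumed. For DAGs without linear edges, the samples also determine the graph if a topological order is known. When only initial conditions are varied, this order is needed: a single sample can conceal the direction of an edge. Finally, for a DAG without linear edges described by $L$ coefficients in a known dictionary, almost any $2L+1$ noiseless experiments determine the network, and least squares on $K$ random experiments with Gaussian noise converges at the rate $K^{-1/2}$.

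## I. Introduction

Experiments on networked systems are often easier to repeat than to monitor. A biological assay may destroy the specimen, and a slow sensor may return only one value during a transient. Network identifiability theory determines which nodes must be measured, both for linear dynamics [2] and for nonlinear dynamics in discrete time [3], [4]. It usually assumes that the whole signal of a measured node is available.

Anantharaman, Vizuete, Hendrickx and Mauroy [1] treated nonlinear acyclic networks in continuous time. They proved that the trajectories of the sinks identify every tree, and every DAG without linear edges. Their algorithms recover the $k$th edge upstream of a sink from the $k$th time derivative of its state, and they point to the estimation of these derivatives as a limitation. This raises the question of whether the derivatives are needed at all. Can the network be identified if each sink is read only once, at a time that we do not choose?

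The literature on sampling suggests caution. Distinct continuous-time systems can produce the same samples, a phenomenon called system aliasing. Nyquist-type conditions excluding it are given in [5] for linear networks and in [6] for nonlinear systems, in both cases with the full state measured. Local identifiability of finitely many parameters from suitably chosen sampling times is studied in [7]. Sontag [8] bounds the number of experiments needed to separate distinguishable parameters, but leaves open which parameters are distinguishable. To our knowledge, none of these results covers unknown functions, hidden nodes and one prescribed sampling time. In this setting the short-time expansions used in [1] are unavailable, and paths of all lengths contribute to the same number.

In this work, we show that both identifiability theorems of [1] remain true with a single sample at any time $T>0$, for each of the two types of experiment considered there. Thus, in these classes, there is no critical sampling period. For DAGs without linear edges we prove more: a topological order can replace the knowledge of the graph, and no perturbation of the edge functions is invisible to first order. The latter property yields a derivative-free estimator with the parametric rate. We also give examples in which one sample does lose information.

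We follow [1], [4] in examining the in-neighbors of a node in reverse topological order. The new difficulty is to pass from an integral of a nonlinear function of a hidden state to the state itself. Our first tool is an elementary analogue of Schwartz's theorem on mean-periodic functions [9]. The second is a dominant-balance argument at the singularities of a differential equation that an edge function would have to satisfy if aliasing occurred. Complex singularities were used in a different way by Fefferman [10] to identify neural networks.

Section II formulates the problem. Sections III and IV treat trees and DAGs, respectively. Section V considers finitely many experiments and noise, and Section VI concludes.

## II. Problem formulation

### A. Model class

Let $\mathcal G$ be a weakly connected DAG on the nodes $1,\dots,n$, with $n\ge2$, and let $\mathcal N_i$ be the set of in-neighbors of $i$. The nodes are numbered in a topological order, so that $j<i$ for $j\in\mathcal N_i$. As in [1], the dynamics are
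$$
\dot x_i=\sum_{j\in\mathcal N_i}f_{i,j}(x_j)+u_i. \tag{1}
$$
We set $f_{i,j}=0$ when there is no edge from $j$ to $i$. The class $\mathcal F_Z$ consists of the real analytic functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. The class $\mathcal F_{Z,NL}$ consists of its members that are not linear.

**Assumption 1.** Every edge of $\mathcal G$ carries a nonzero function in $\mathcal F_Z$. Unless stated otherwise, $\mathcal G$ is known.

**Assumption 2 (Experiments).** The experiments are indexed by a vector $p$ in a nonempty open subset of $\mathbb R^n$, and are all of one of the following types:

1. *free experiments*, with $x(0)=p$ and $u=0$;
2. *step experiments*, with $x(0)=0$ and $u(t)=p$.

Let $\beta(t)=1$ in the first case and $\beta(t)=t$ in the second. Then
$$
x_i(t;p)=p_i\beta(t)+g_i(t;p),\qquad g_i(t;p)=\int_0^t\sum_{j<i}f_{i,j}(x_j(\tau;p))\,d\tau .
$$
Induction on $i$ gives three properties:

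- (P1) $g_i$ is defined and analytic for all $(t,p)\in\mathbb R\times\mathbb R^n$.
- (P2) $g_i$ depends on $p$ only through $p_1,\dots,p_{i-1}$, and vanishes when these are zero.
- (P3) Every Taylor coefficient of $g_i$ with respect to $p$ at $p=0$ is a polynomial in $t$.

### B. Identifiability

Fix $T>0$. The measurement of a node $i$ provides only its *snapshot*, the function $p\mapsto x_i(T;p)$. By (P1), two snapshots that agree on an open set agree on $\mathbb R^n$. We therefore let $p$ range over $\mathbb R^n$ in the proofs.

**Definition 1 (Identifiability at time $T$).** The graph $\mathcal G$ is identifiable at time $T$ in a class $\mathcal F$ if any two networks on $\mathcal G$ with edge functions in $\mathcal F$, and with the same snapshots at the measured nodes, have the same edge functions.

As noted in [1], every sink must be measured, because its incoming edges influence no other node. Only sufficiency needs proof.

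## III. Identifiability conditions for trees

In a tree, each path can be driven in a region where all its edge functions are monotone.

**Theorem 1 (Trees).** Let $T>0$ and suppose that the undirected graph underlying $\mathcal G$ is a tree. Under Assumptions 1 and 2, $\mathcal G$ is identifiable at time $T$ in $\mathcal F_Z$ if and only if all the sinks are measured.

*Proof.* Suppose that two networks $f$ and $\tilde f$ differ on an edge. Extend this edge to a directed path ending at a sink, and set $p_j=0$ off the path. An in-neighbor of the path that lies off the path is not a descendant of any of its nodes, so its state remains zero. We may therefore assume that $\mathcal G$ is the path $1\to\dots\to n$.

Write $f_j=f_{j+1,j}$, let $k$ be the largest index with $f_k\ne\tilde f_k$, and set $p_j=0$ for $j<k$. By analyticity, there is $\varepsilon>0$ such that $f_k-\tilde f_k$ and the derivatives $f_j'$, $j>k$, have no zero in $(0,\varepsilon)$. Choose $p_{n-1},p_{n-2},\dots,p_k>0$, in this order, so small that
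$$
x_j(t),\ \tilde x_j(t)\in\left[\tfrac12p_j\beta(t),\tfrac32p_j\beta(t)\right]\subset(0,\varepsilon)
$$
for $0<t\le T$ and $k\le j<n$. This is possible because $|g_j(t)|\le t\max_{[0,T]}|f_{j-1}(x_{j-1})|$, the same bound holds for the second network, and $t\le\max(1,T)\beta(t)$.

Since $x_k=\tilde x_k$, the derivative of $x_{k+1}-\tilde x_{k+1}$ is $(f_k-\tilde f_k)(x_k)$. Hence $x_{k+1}-\tilde x_{k+1}$ has a constant strict sign on $(0,T]$. The functions $f_j$, $j>k$, are strictly monotone on $(0,\varepsilon)$, so this property passes from each node to the next. Thus $x_n(T)\ne\tilde x_n(T)$. ∎

## IV. Identifiability of directed acyclic graphs

A snapshot does not separate paths by their length, so a linear edge can cause an ambiguity that complete trajectories would resolve.

**Example 1 (A linear edge).** Take the edges $1\to2$, $2\to3$ and $1\to3$, with $f_{3,2}(x)=x$. Free experiments give
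$$
x_3(T)=p_3+Tp_2+\tfrac{T^2}{2}f_{2,1}(p_1)+Tf_{3,1}(p_1).
$$
The snapshot is unchanged if we add $x^2$ to $f_{2,1}$ and $-Tx^2/2$ to $f_{3,1}$. For step experiments, the same holds with $-Tx^2/4$. This graph is identifiable from the trajectories of node 3 [1, Section V-B].

Our main result states that no ambiguity remains in the absence of linear edges.

**Theorem 2 (Directed acyclic graphs).** Let $T>0$, and let $f$ be a network on $\mathcal G$ with all its edge functions in $\mathcal F_{Z,NL}$. Under Assumption 2, the following hold.

1. Let $\tilde f$ be a network with arbitrary functions $\tilde f_{i,j}\in\mathcal F_Z$, $j<i$, possibly zero or linear. If $f$ and $\tilde f$ have the same snapshots at the sinks of $\mathcal G$, then $\tilde f=f$.
2. Let $\delta_{i,j}\in\mathcal F_Z$ be given for the edges of $\mathcal G$. If the snapshots of the sinks of the network $f+\eta\delta$ have zero derivative with respect to $\eta$ at $\eta=0$, then $\delta=0$.

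In particular, a DAG is identifiable at time $T$ in $\mathcal F_{Z,NL}$ if and only if all its sinks are measured.

We prove both parts together, under the hypotheses of the theorem. For a quantity $Q$ computed from a network, $\Delta Q$ has one of two meanings:

- In part 1, $\Delta Q=Q-\tilde Q$.
- In part 2, $\Delta Q$ is the derivative at $\eta=0$ of $Q$ computed from $f+\eta\delta$. Tildes are then ignored, that is, $\tilde Q=Q$.

In both cases $\Delta$ is linear, commutes with integrals and Taylor expansions, and satisfies $\Delta(PQ)=(\Delta P)Q+\tilde P\Delta Q$. In particular,
$$
\Delta(g^j)=\Delta g\sum_{l=0}^{j-1}g^l\tilde g^{\,j-1-l}. \tag{2}
$$
Properties (P1)–(P3) also hold for $\Delta g_i$.

Before proving the theorem, we give three lemmas for free experiments. In these lemmas, $\omega(t)=(T-t)^q$ for an integer $q\ge0$. The first replaces an arbitrary nonlinear function by an exponential or by the identity.

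**Lemma 1 (Reduction to exponentials).** Let $\phi\in\mathcal F_{Z,NL}$ be a fixed function. Suppose that, for every $p$, the integral $\int_0^T\omega\,\Delta[\phi(z+g_i)]\,dt$ does not depend on $z\in\mathbb R$. Then either $\int_0^T\omega\,\Delta g_i\,dt=0$ for all $p$, or there is $\lambda\in\mathbb C\setminus\{0\}$ such that $\int_0^T\omega\,\Delta e^{\lambda g_i}\,dt=0$ for all $p$.

*Proof.* For a multi-index $\gamma$ and $j\ge1$, let $c_{j,\gamma}$ be the coefficient of $p^\gamma$ in $\frac1{j!}\int_0^T\omega\,\Delta(g_i^j)\,dt$. It vanishes for $j>|\gamma|$, so
$$
\pi_\gamma(\lambda)=\sum_{j\ge1}c_{j,\gamma}\lambda^{j-1}
$$
is a polynomial. Differentiating the integral in the statement with respect to $z$ and taking the coefficient of $p^\gamma$ gives $\pi_\gamma(d/dz)\phi''=0$. If the polynomials $\pi_\gamma$ had no common complex root, Bézout's identity would give $\phi''=0$. Hence they have a common root $\lambda$.

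If $\lambda=0$, the numbers $\pi_\gamma(0)$ are the Taylor coefficients of $\int_0^T\omega\,\Delta g_i\,dt$. Otherwise, the numbers $\lambda\pi_\gamma(\lambda)$ are those of $\int_0^T\omega\,\Delta e^{\lambda g_i}\,dt$. Analyticity completes the proof. ∎

The second lemma carries an exponential identity one edge upstream.

**Lemma 2 (Crossing an edge).** Let $h\in\mathcal F_{Z,NL}$ be a fixed function and let $\lambda\in\mathbb C\setminus\{0\}$. Let $g$ and $r$ be real functions of $(t,\epsilon)$ computed from the network. Assume that $g,r,\Delta g,\Delta r$ are analytic, vanish at $\epsilon=0$, and have Taylor coefficients in $\epsilon$ that are polynomials in $t$. Suppose that
$$
\int_0^T\omega(t)\,\Delta\exp\!\left(\lambda r(t)+\lambda\int_0^th(z+g(\tau))\,d\tau\right)dt=0 \tag{3}
$$
for all real $z$ and $\epsilon$.

1. If $\Delta g\equiv0$, then $\Delta r\equiv0$.
2. Suppose that $\Delta g\not\equiv0$ and that, for some $\nu\ge1$ and real $(a,\tilde a)\ne(0,0)$,
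$$
g=at\epsilon^\nu+O(\epsilon^{\nu+1}),\qquad \tilde g=\tilde at\epsilon^\nu+O(\epsilon^{\nu+1}). \tag{4}
$$
Then $h(z)=c(e^{\mu z}-1)$ for some nonzero real numbers $c,\mu$, and $\int_0^T\Delta e^{\mu g}\,dt=0$ for all $\epsilon$.

The proof is given in the Appendix. It implies that an exponential integral of a state determines that state.

**Lemma 3 (Recovery of a hidden state).** If $\lambda\in\mathbb C\setminus\{0\}$ and $\int_0^T\omega\,\Delta e^{\lambda g_i}\,dt=0$ for all $p$, then $\Delta g_i\equiv0$.

*Proof.* We use induction on $i$, for all $q$ and $\lambda$ at once. Let $m$ be the largest index for which $f_{i,m}$ or $\tilde f_{i,m}$ is nonzero. If there is none, there is nothing to prove.

Setting $p_1=\dots=p_{m-1}=0$ and $p_m=z$ gives
$$
\Delta[\Omega(f_{i,m}(z))]=0,\qquad\text{where }\ \Omega(w)=\int_0^T\omega(t)e^{\lambda tw}\,dt .
$$
Since $\Omega'(0)=\lambda\int_0^Tt\omega\,dt\ne0$, the function $\Omega$ is injective with nonzero derivative near $0$. Hence $\Delta f_{i,m}$ vanishes near $0$, and therefore everywhere. Thus $h=f_{i,m}$ is an edge function of $\mathcal G$, so it is not linear, and
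$$
g_i=r+\int_0^th(p_m+g_m)\,d\tau,\qquad r=\int_0^t\sum_{j<m}f_{i,j}(x_j)\,d\tau .
$$
Both $r$ and $g_m$ depend only on $p'=(p_1,\dots,p_{m-1})$. Consequently, (3) holds with $g=g_m$ and $z=p_m$ along every polynomial curve $p'(\epsilon)$ with $p'(0)=0$.

Suppose that $\Delta g_m\not\equiv0$. Let $k$ be the largest index for which $f_{m,k}$ or $\tilde f_{m,k}$ is nonzero. Let $\nu$ be the smaller of the orders of vanishing of these two functions at $0$, and let $a,\tilde a$ be their Taylor coefficients of order $\nu$. For real numbers $\theta_j$, consider the curve
$$
p_k=\epsilon,\qquad p_j=\theta_j\epsilon^{\nu+1}\quad(j<m,\ j\ne k).
$$
Along it, in both networks, $x_j=O(\epsilon^{\nu+1})$ for $j<k$ and $x_k=\epsilon+O(\epsilon^{\nu+1})$. Hence $g_m$ satisfies (4).

These curves cover the dense set $\{p_k\ne0\}$, so $\Delta g_m\not\equiv0$ on one of them. Lemma 2 then gives $h(z)=c(e^{\mu z}-1)$, where $\mu$ is determined by $h$. On every one of the curves we have $\int_0^T\Delta e^{\mu g_m}\,dt=0$, by Lemma 2 if $\Delta g_m\not\equiv0$ there and trivially otherwise. By continuity, this identity holds for all $p$. The induction hypothesis with $q=0$ gives $\Delta g_m\equiv0$, a contradiction.

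Therefore $\Delta g_m\equiv0$. Part 1 of Lemma 2, applied on all the lines through $p'=0$, gives $\Delta r\equiv0$. Hence $\Delta g_i\equiv0$. ∎

*Proof of Theorem 2.* For free experiments, call a weight $\omega$ *admissible* if it equals $(T-t)^q$ for an integer $q\ge0$. For step experiments, call it admissible if it is a polynomial that is positive on $(0,T)$. We prove the following statement by induction on $i$.

> $(H_i)$ If $\int_0^T\omega\,\Delta\dot g_i\,dt=0$ for some admissible $\omega$ and all $p$, then $\Delta f_{i,j}=0$ for all $j<i$, and $\Delta g_j\equiv0$ for all $j\in\mathcal N_i$. In particular, $\Delta g_i\equiv0$.

This implies the theorem. Indeed, the hypothesis of $(H_i)$ holds at the sinks with $\omega=1$. Its conclusion at a node gives its hypothesis at every in-neighbor, and every node has a path to a sink.

The statement $(H_1)$ is trivial. For $i>1$, we show for $\ell=i-1,\dots,1$ that $\Delta f_{i,\ell}=0$, and that $\Delta g_\ell\equiv0$ if $\ell\in\mathcal N_i$. Once this is known for the indices larger than $\ell$, their terms vanish and the hypothesis reads
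$$
\sum_{j\le\ell}\int_0^T\omega\,\Delta[f_{i,j}(x_j)]\,dt=0. \tag{5}
$$
Setting $p_1=\dots=p_{\ell-1}=0$ and $p_\ell=z$ gives $\int_0^T\omega(t)(\Delta f_{i,\ell})(z\beta(t))\,dt=0$. Since $\int_0^T\omega\beta^k\,dt>0$ for every $k$, all the Taylor coefficients of $\Delta f_{i,\ell}$ vanish.

Now let $\ell\in\mathcal N_i$ and $\phi=f_{i,\ell}\in\mathcal F_{Z,NL}$. The terms of (5) with $j<\ell$ do not depend on $p_\ell$. Therefore
$$
\int_0^T\omega\,\Delta[\phi(z\beta+g_\ell)]\,dt\quad\text{does not depend on }z. \tag{6}
$$
It remains to deduce that $\Delta g_\ell\equiv0$.

**1) Free experiments.** We apply Lemma 1 to (6). In its second alternative, Lemma 3 gives the result. In its first alternative, integration by parts gives $\int_0^T(T-t)^{q+1}\Delta\dot g_\ell\,dt=0$, and $(H_\ell)$ gives the result.

**2) Step experiments.** Suppose first that $\phi$ is a polynomial, of degree $d\ge2$. The coefficient of $z^{d-1}$ in (6) gives $\int_0^T\omega\,t^{d-1}\Delta g_\ell\,dt=0$. Equivalently,
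$$
\int_0^T\omega_1\,\Delta\dot g_\ell\,dt=0,\qquad \omega_1(t)=\int_t^T\omega(\tau)\tau^{d-1}\,d\tau .
$$
The weight $\omega_1$ is admissible, so $(H_\ell)$ applies.

Suppose next that $\phi$ is not a polynomial and that $\Delta g_\ell\not\equiv0$. Choose a monomial in $p$ of lowest total degree in $\Delta g_\ell$. Its coefficient is a nonzero polynomial $\xi(t)$, by (P3). Taking the coefficient of this monomial in (6) shows that $\int_0^T\omega(t)\phi'(zt)\xi(t)\,dt$ does not depend on $z$. Hence $\int_0^Tt^k\omega\xi\,dt=0$ for infinitely many $k$. However, $\omega\xi$ has a constant strict sign on some interval $[t_1,T)$, and this interval dominates the integral for large $k$. This contradiction completes the proof. ∎

Part 1 of Theorem 2 recovers the graph from a topological order alone. For free experiments, the order cannot be omitted.

**Example 2 (Aliasing of the direction of an edge).** The function $E(w)=\int_0^1e^{\tau w}\,d\tau$ is an analytic bijection from $\mathbb R$ onto $(0,\infty)$, with $E'>0$ and $E(0)=1$. It is not of the form $e^{cw}$. Hence $h(z)=T^{-1}E^{-1}(e^z)$ belongs to $\mathcal F_{Z,NL}$. For the path
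$$
\dot x_1=0,\qquad \dot x_2=h(x_1),\qquad \dot x_3=e^{x_2}-1,
$$
we obtain
$$
x_3(T)=p_3+Te^{p_2}E(Th(p_1))-T=p_3+T\left(e^{p_1+p_2}-1\right).
$$
This expression is symmetric in $p_1$ and $p_2$. Thus the paths $1\to2\to3$ and $2\to1\to3$, equipped with these functions, have the same snapshot. Their trajectories differ already in $\dot x_3(0)$.

**Example 3 (A cycle).** Acyclicity is also needed for free experiments. The network
$$
\dot x_1=cx_2^3,\qquad \dot x_2=-cx_1^3,\qquad \dot x_3=x_1^4+x_2^4
$$
has $x_3(t)=p_3+t(p_1^4+p_2^4)$ for every $c\ne0$.

## V. Identification from finitely many experiments

We now adopt the dictionary setting of [1].

**Assumption 3 (Dictionary).** Each edge function of $\mathcal G$ is a linear combination of finitely many known, linearly independent functions in $\mathcal F_Z$.

Let $\alpha\in\mathbb R^L$ collect all the coefficients, and let $S_\alpha(p)$ be the vector of the states of the sinks at time $T$. It is analytic in $(\alpha,p)$. We call $\alpha$ *nonlinear* if all the corresponding edge functions belong to $\mathcal F_{Z,NL}$.

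### A. Exact measurements

**Proposition 1.** Under Assumptions 2 and 3, almost every choice of experiments $p^{(1)},\dots,p^{(2L+1)}$ has the following property. If $\alpha^*$ is nonlinear and $S_\alpha(p^{(k)})=S_{\alpha^*}(p^{(k)})$ for all $k$, then $\alpha=\alpha^*$.

*Proof.* Sontag's theorem [8, Theorem 2] concerns a real analytic function $b(\alpha,p)$ on $\mathbb R^L\times\mathbb R^n$. It states that, for almost every $(2L+1)$-tuple of points $p$, any two functions $b(\alpha,\cdot)$ and $b(\alpha^*,\cdot)$ that agree on the tuple are identical. Apply it to each sink, and then use part 1 of Theorem 2. ∎

### B. Noisy measurements

Suppose that we observe $y^{(k)}=S_{\alpha^*}(p^{(k)})+e^{(k)}$ for $k=1,\dots,K$. The $p^{(k)}$ are independent draws from a density with bounded support. The errors $e^{(k)}$ are independent $N(0,\sigma^2I)$ vectors, independent of the experiments. Given a compact set $\Theta\subset\mathbb R^L$, let $\hat\alpha_K$ be a measurable minimizer on $\Theta$ of
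$$
V_K(\alpha)=\frac1K\sum_{k=1}^K\left\|y^{(k)}-S_\alpha(p^{(k)})\right\|^2 .
$$
Evaluating $V_K$ requires integrating (1), but no differentiation of the data.

**Theorem 3 (Parametric rate).** Let $T>0$. Under Assumptions 2 and 3, let $\alpha^*$ be nonlinear and interior to $\Theta$. Then the matrix
$$
J=\mathbb E\left[(\partial_\alpha S_\alpha(p))^\top\partial_\alpha S_\alpha(p)\right]_{\alpha=\alpha^*}
$$
is positive definite, $\hat\alpha_K\to\alpha^*$ almost surely, and $\sqrt K(\hat\alpha_K-\alpha^*)$ converges in distribution to $N(0,\sigma^2J^{-1})$.

*Proof.* A nonzero analytic function vanishes only on a null set. Hence part 1 of Theorem 2 shows that $V(\alpha)=\mathbb E\|S_\alpha(p)-S_{\alpha^*}(p)\|^2$ vanishes only at $\alpha^*$. Likewise, part 2 shows that $J$ is positive definite.

The rest is the classical argument for nonlinear least squares [11]. By the uniform law of large numbers, $V_K$ converges almost surely to $V$ plus a constant, uniformly on compact sets and together with its first two derivatives. This gives consistency, so $\nabla V_K(\hat\alpha_K)=0$ for large $K$. The Hessian of $V$ at $\alpha^*$ is $2J$, and the central limit theorem gives $\sqrt K\,\nabla V_K(\alpha^*)\to N(0,4\sigma^2J)$. Expanding $\nabla V_K$ around $\alpha^*$ completes the proof. ∎

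The exponent of this rate does not depend on the depth of the network. We do not bound $J^{-1}$, which may grow with the depth, and the minimization of $V_K$ is in general nonconvex.

## VI. Conclusions and future work

We showed that one sample of each sink per experiment, at an arbitrary fixed time, identifies analytic trees and analytic DAGs without linear edges. Either initial conditions or constant excitations can be used. For these networks, higher-order derivatives are therefore not required for identifiability. Sampling can nevertheless lose information when linear edges are present or when the order of the nodes is unknown.

It remains open whether a snapshot of step experiments determines a DAG without a known order. It would also be useful to find the sampling time that best conditions $J$, and an efficient algorithm that attains the rate of Theorem 3.

## Appendix: Proof of Lemma 2

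For a polynomial $P(t)$, define the entire function $\hat P(w)=\int_0^T\omega(t)P(t)e^{\lambda tw}\,dt$. Repeated integration by parts gives
$$
\hat P(w)=e^{\lambda Tw}P^+(w)-P^-(w), \tag{7}
$$
where
$$
P^+(w)=\sum_{l\ge0}(-1)^l\frac{(q+l)!}{l!}\frac{P^{(l)}(T)}{(\lambda w)^{q+l+1}},\qquad
P^-(w)=\sum_{l\ge0}(-1)^l\frac{(\omega P)^{(l)}(0)}{(\lambda w)^{l+1}} .
$$
Both are polynomials in $1/w$, and both are nonzero if $P\ne0$. Exponentials with distinct exponents are linearly independent over the rational functions, so $P\ne0$ also implies $\hat P\not\equiv0$.

**Step 1: A differential equation for $h$.** Suppose that $(\Delta g,\Delta r)\not\equiv(0,0)$. Write
$$
(\Delta g,\Delta r)=\epsilon^M(\xi,\rho)+O(\epsilon^{M+1})
$$
with polynomials $(\xi,\rho)\ne(0,0)$, and let $\Xi(t)=\int_0^t\xi\,d\tau$. The coefficient of $\epsilon^M$ in (3) gives
$$
\hat\rho(h(z))+h'(z)\,\hat\Xi(h(z))=0. \tag{8}
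$$
The range of $h$ contains an interval, so $\xi=0$ would imply $\hat\rho\equiv0$ and then $\rho=0$. Hence $\xi\ne0$, which proves part 1.

From now on we assume the hypotheses of part 2. The function $R=-\hat\rho/\hat\Xi$ is meromorphic on $\mathbb C$. On an interval $I$ where $\hat\Xi(h(z))\ne0$, equation (8) reads $h'=R(h)$. Since $h$ is not linear, $R$ is not constant. Define $R_1=R$ and $R_{j+1}=RR_j'$, so that $h^{(j)}=R_j(h)$ on $I$.

With $w=h(z)$, the exponent in (3) has the expansion $\lambda(tw+Y)$, where
$$
Y=r+\sum_{j\ge1}\frac{R_j(w)}{j!}\int_0^tg^j\,d\tau .
$$
We regard $Y$ as a formal series in $\epsilon$. It has no constant term, and its coefficients are polynomial in $t$ and meromorphic in $w$. For each power of $\epsilon$, the identity
$$
\int_0^T\omega(t)e^{\lambda tw}\,\Delta e^{\lambda Y}\,dt=0 \tag{9}
$$
holds for $w$ in the interval $h(I)$. It therefore holds as an identity of meromorphic functions on $\mathbb C$.

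**Step 2: Either $R$ has a pole or it is a polynomial.** Suppose that $R$ is entire. The function $\hat\Xi$ has infinitely many zeros. Otherwise, Hadamard's factorization theorem would make it a polynomial times one exponential, contradicting (7). At each of these zeros, $\hat\rho$ also vanishes. By (7), the rational function $\rho^+\Xi^--\rho^-\Xi^+$ then has infinitely many zeros, so it is identically zero. Hence $R=-\rho^+/\Xi^+$ is rational and entire, and is therefore a polynomial.

**Step 3: Dominant terms.** We define a local coordinate $\zeta$ and integers $\kappa,\chi$ as follows.

- If $R$ has a pole of order $b\ge1$ at $w_0$, let $\zeta=w-w_0$, $\kappa=b+1$ and $\chi=1$.
- If $R$ is a polynomial of degree $d\ge1$, let $\zeta=1/w$, $\kappa=d-1$ and $\chi=-1$.

In both cases $\chi<\kappa$, and the recursion defining $R_j$ gives
$$
R_j=A_j\zeta^{\chi-j\kappa}(1+O(\zeta)),\qquad A_j\ne0 .
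$$
Expand each coefficient of a series in $\epsilon$ as a Laurent series in $\zeta$. Give the monomial $\zeta^k\epsilon^l$ the weight $k+l\kappa/\nu$, and let $v(Q)$ be the infimum of the weights occurring in $Q$. Then $v(PQ)\ge v(P)+v(Q)$, and differentiation or integration in $t$ does not decrease $v$. By (4),
$$
v(Y),\ v(\tilde Y)\ \ge\ \min(\chi,\kappa/\nu). \tag{10}
$$

By (2) and (4),
$$
\Delta(g^j)=c_j\,t^{j-1}\xi(t)\,\epsilon^{M+(j-1)\nu}+O(\epsilon^{M+(j-1)\nu+1}),\qquad c_j=\sum_{l=0}^{j-1}a^l\tilde a^{\,j-1-l}.
$$
For odd $j$ we have $c_j\ne0$. Indeed, $c_j=ja^{j-1}$ if $a=\tilde a$, and $c_j=(a^j-\tilde a^j)/(a-\tilde a)$ otherwise.

Let $v_0=\chi-\kappa+M\kappa/\nu$. Then $v(R_j\Delta(g^j))\ge v_0$ for every $j$, while $v(\Delta r)\ge M\kappa/\nu>v_0$. Thus $v(\Delta Y)\ge v_0$. If $\kappa>0$, the part of $\Delta Y$ of weight $v_0$ is
$$
Z(t)=\sum_{j\ge1}\frac{A_jc_j}{j!}\,\zeta^{\chi-j\kappa}\epsilon^{M+(j-1)\nu}\int_0^t\tau^{j-1}\xi(\tau)\,d\tau . \tag{11}
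$$
Different values of $j$ give different monomials in $(\zeta,\epsilon)$.

**Step 4: $R$ has no pole.** Suppose that we are in the first case of Step 3. The bound in (10) is then positive. By (2), $\Delta e^{\lambda Y}=\lambda\Delta Y(1+U)$ with $v(U)>0$. Moreover, $e^{\lambda tw}=e^{\lambda tw_0}(1+O(\zeta))$. The part of (9) of weight $v_0$ therefore gives
$$
\int_0^T\omega(t)e^{\lambda tw_0}Z(t)\,dt=0 .
$$
By (11) and Fubini's theorem,
$$
\int_0^TW(\tau)\xi(\tau)\tau^{j-1}\,d\tau=0\quad\text{for all odd }j, \tag{12}
$$
where $W(\tau)=\int_\tau^T\omega(t)e^{\lambda tw_0}\,dt$. Polynomials in $\tau^2$ are dense in $C[0,T]$, so $W\xi=0$ on $[0,T]$. This is impossible, since $W$ and $\xi$ are nonzero analytic functions.

**Step 5: $R$ has degree one.** We now know that $R$ is a polynomial. Every coefficient of $\Delta e^{\lambda Y}$ is then a polynomial in $(t,w)$. We apply the operation $P\mapsto P^+$ to these series coefficientwise. Since $e^{\lambda Tw}$ is not rational, (7) and (9) give $\Delta[(e^{\lambda Y})^+]=0$. The formula for $P^+$ yields
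$$
(e^{\lambda Y})^+=\frac{q!}{(\lambda w)^{q+1}}\,e^{\lambda Y(T)}B,\qquad
B=\sum_{l\ge0}\binom{q+l}{l}\left(-\frac\zeta\lambda\right)^{l}\left[e^{-\lambda Y}\partial_t^l e^{\lambda Y}\right]_{t=T}.
$$
Only finitely many $l$ contribute to each power of $\epsilon$, and $B=1+O(\epsilon)$. Taking formal logarithms gives
$$
\lambda\,\Delta Y(T)=-\Delta\log B. \tag{13}
$$

For $l\ge1$, the bracket in $B$ is a polynomial of degree at most $l$, with constant coefficients, in the time derivatives of $Y$ at $T$. By (10), $v(Y),v(\tilde Y)\ge-1$. Hence $v(B),v(\tilde B)\ge0$. By the product rule for $\Delta$, the $l$th term of $\Delta B$ has weight at least $l+v_0-(l-1)=v_0+1$. Applying (2) to the powers of $B-1$ gives $v(\Delta\log B)\ge v_0+1$. By (13),
$$
v(\Delta Y(T))\ge v_0+1. \tag{14}
$$

If $d\ge2$, then $\kappa>0$, and (14) gives $Z(T)=0$. This is (12) with $W=1$, which is again impossible. Hence $d=1$.

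It follows that $h'=\mu(h+c)$ with $\mu\ne0$, first on $I$ and then on $\mathbb R$. Since $h$ is real and nonconstant with $h(0)=0$, we obtain $h(z)=c(e^{\mu z}-1)$ with $c,\mu$ real and nonzero. In this case $R_j=\mu^j(w+c)$, so
$$
Y=r+(w+c)\int_0^t(e^{\mu g}-1)\,d\tau .
$$
Here $\kappa=0$ and $v_0=-1$. Thus (14) states that the coefficient of $w$ in $\Delta Y(T)$ vanishes, that is, $\int_0^T\Delta e^{\mu g}\,dt=0$ as a series in $\epsilon$. By analyticity, this holds for all $\epsilon$. ∎
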